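# SHORT PROOFS OF THE SHARP LIMITS AND EFFICIENT RECOVERY OF LATENT MEMBERSHIPS IN RANDOM-DESIGN REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In two-component mixed linear regression with Gaussian design and $p\lesssim n$, the minimax mis-clustering risk has order $\min(1,r)$ up to an exponentially small term, where $r$ is the noise-to-signal ratio. All memberships can be recovered precisely when $nr\to0$. Anonymous (2027) proved these limits and showed that a spectral initializer followed by hard least squares attains them. We give short, self-contained proofs of both theorems at full strength, for the same algorithm. The information-theoretic upper bound reduces to a pigeonhole argument and a bound on the Gaussian density. For the algorithm, a deterministic recursion places all final errors in a set whose margins are no larger, in norm, than a multiple of its noise. One union bound over such sets gives a Poisson-type tail, from which the risk, exact-recovery, deviation and noiseless guarantees all follow. The only results we quote are Hoeffding's inequality, Bernstein's inequality and standard facts about nets of the sphere.

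## 1 INTRODUCTION

Mixtures of regressions describe samples in which different observations obey different linear relationships (Quandt & Ramsey, 1978). Most of their theory concerns the coefficients. Anonymous (2027), called the *source paper* below, determined how accurately one can recover the relationship that generated each observation. Its proofs use uniform laws over Gaussian wedges, perturbation of subspaces and several separate concentration arguments. We show that its main theorems need much less.

The model is

$$y_i=x_i^\top\beta^*_{z_i^*}+\epsilon_i,\qquad x_i\overset{\rm iid}{\sim}N_p(0,\Sigma),\qquad \epsilon_i\overset{\rm iid}{\sim}N(0,\sigma^2),\qquad i\in[n],$$

with independent design and noise. The labels $z_i^*\in\{+1,-1\}$ are deterministic. Each group $I_b^*:=\{i:z_i^*=b\}$ has size at least $c_0n$, for a fixed $c_0\in(0,1/2)$. Neither $\Sigma\succ0$ nor $\sigma\ge0$ is known. Put

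$$\theta:=\beta_+^*-\beta_-^*,\qquad \Lambda:=(\theta^\top\Sigma\theta)^{1/2}>0,\qquad r:=\sigma/\Lambda,\qquad G_i:=x_i^\top\theta/\Lambda .$$

The margins $G_i$ are independent standard Gaussians. An observation is ambiguous when $|G_i|\lesssim r$, so a given set of $k$ observations is ambiguous with probability at most $(Cr)^k$. The difficulty is that a fitted regression depends on the observations it classifies. We remove this dependence by deletion for the information-theoretic bound, and by a deterministic inequality for the algorithm.

### 1.1 Main results

The loss is

$$\bar h(\hat z,z):=\frac1n\min_{\eta=\pm1}\#\{i:\hat z_i\ne\eta z_i\}.$$

Let $\Theta$ collect all $(z^*,\beta_+^*,\beta_-^*,\Sigma)$ as above with given $(n,p,\Lambda,\sigma)$, and set

$$R_H^*:=\inf_{\hat z}\sup_\Theta\mathbb E\,\bar h(\hat z,z^*),\qquad R_{\rm ex}^*:=\inf_{\hat z}\sup_\Theta\mathbb P(\hat z\ne\pm z^*).$$

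In this subsection all constants are positive and depend only on $c_0$, and all bounds are uniform over $\Theta$. The next three statements are the main results of the source paper, with its numbering.

**Theorem 1.1** (Information-theoretic limits). *If $n$ is large enough and $p\le\kappa_1n$, then*

$$c_1\min(1,r)\le R_H^*\le C_1\min(1,r)+C_1e^{-c_1n}.$$

*As $n\to\infty$ with $p\le\kappa_1n$, we have $R^*_{\rm ex}\to0$ if and only if $nr\to0$.*

For the algorithmic result, write

$$\Psi_{n,r}(t):=r+\sqrt{\frac{rt}n}+\frac{t/n}{\log(e+t/(nr))}.$$

**Theorem 1.2** (Efficient recovery). *Let $r>0$ and $p\le\kappa_2n$, and run Algorithm 3.1 with $K\ge\lceil5\log(1/r)\rceil$. Its output obeys*

$$\mathbb E\,\bar h(\hat z,z^*)\le C_2\min(1,r)+C_2e^{-c_2n},\qquad \mathbb P(\hat z\ne\pm z^*)\le C_2nr+C_2e^{-c_2n},$$

$$\mathbb P\big(\bar h(\hat z,z^*)>C_2\Psi_{n,r}(t)\big)\le C_2e^{-t}\qquad(1\le t\le\kappa_2n).$$

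**Corollary 1.3** (Noiseless recovery). *Let $\sigma=0$ and $p\le\kappa n$. For Algorithm 3.1, $\mathbb P(\hat z\ne\pm z^*)$ is at most $Cn^{-c}$ when $K\ge C\log n$, and at most $Ce^{-cn}$ when $K\ge Cn$.*

The source paper's dimension conditions, such as $p+t+\log(en)\le\kappa_2n$, imply ours. We deduce Theorem 1.2 and Corollary 1.3 from one inequality.

**Theorem 1.4** (Poisson-type tail). *Let $r\ge0$, $K\ge0$ and $p\le\kappa n$, and put $s:=r+2^{-K}$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Ce^{-cn}$ such that the output of Algorithm 3.1 satisfies*

$$\mathbb P\big(\mathcal G,\ n\bar h(\hat z,z^*)\ge m\big)\le2\Big(\frac{C_0ns}{m}\Big)^m\qquad\text{for every real }m>0.$$

### 1.2 Related literature

**Mixed regression.** Coefficient estimation has been studied through alternating minimization (Yi et al., 2014), convex programming (Chen et al., 2014) and EM (Kwon et al., 2021). The source paper contains the only earlier proof of Theorems 1.1 and 1.2 that we know. We keep its algorithm, its oracle lower-bound experiment and its comparison of each refit with the oracle fit. It also combines a chi-square small-ball estimate with a union bound when analyzing its exhaustive estimator, and it conditions on the design in its Lemma D.16. Our step is to enlarge the error set so that these two devices handle the whole output of the iterative algorithm.

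**Clustering and label recovery.** Classifying each observation from a fit that omits it, and then aligning the fits, is the scheme of Gao et al. (2017) for block models. Contracting a separation-weighted loss down to an oracle term is the approach of Gao & Zhang (2022), which the source paper also follows.

**Gaussian submatrices and spectral methods.** Singular-value bounds that hold for all row subsets of a given size are standard in robust regression (Bhatia et al., 2015). Versions appear in the source paper, and we prove those we use. Waldspurger (2018, Lemma 3.3) uses a closely related estimate to analyze noiseless phase retrieval without resampling. For truncated or bounded spectral weights, see Chen & Candès (2017) and Zhang et al. (2026).

Section 2 treats Theorem 1.1. Sections 3–5, which do not depend on it, treat the algorithm. Section 6 compares the proofs.

## 2 INFORMATION-THEORETIC LIMITS

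For each $i$, use only the other observations to choose

$$\gamma^{-i}\in\operatorname*{arg\,min}_{(\gamma_+,\gamma_-)}\ \sum_{j\ne i}\min_{b=\pm1}(y_j-x_j^\top\gamma_b)^2 .$$

A minimizer exists, since the problem is a minimum of finitely many least-squares problems. Let $\hat\theta_i:=\gamma_+^{-i}-\gamma_-^{-i}$ and let $X$ be the design matrix. Exchange the two components of $\gamma^{-i}$ if $\langle X\hat\theta_i,X\hat\theta_1\rangle<0$. Then let $\hat z_i^{\rm loo}$ index the component with the smaller absolute residual at observation $i$.

**Proposition 2.1** (Leave-one-out upper bound). *For constants depending only on $c_0$, and $p\le\kappa n$,*

$$\sup_\Theta\mathbb E\,\bar h(\hat z^{\rm loo},z^*)\le C\min(1,r)+Ce^{-cn},\qquad \sup_\Theta\mathbb P(\hat z^{\rm loo}\ne\pm z^*)\le Cnr+Ce^{-cn}.$$

*Remark 2.2.* Coefficient accuracy of order $\sigma$ is enough. It holds because one of the two fitted components must serve half of any true group. See Appendix B.

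**Proposition 2.3** (Oracle lower bounds). *Let $q(r):=\pi^{-1}\arctan(2r)$ and $m:=\lfloor(1/2-c_0)n\rfloor$. For large enough $n$,*

$$R_H^*\ge\frac mn\,q(r),\qquad R_{\rm ex}^*\ge1-(1-q(r))^m.$$

*Remark 2.4.* The source paper's proof of this bound is already short. We change only the treatment of label switching, which we remove by multiplying labels in pairs. Appendix C gives the argument and completes Theorem 1.1.

## 3 RECOVERY ALGORITHM

Write $\hat\beta(I)$ for the least-squares coefficient on the observations in $I$, and let $h_T(u):=1-e^{-u^2/(2T^2)}$.

**Algorithm 3.1** (Anonymous, 2027). Fix an integer $K\ge0$.

(i) **Spectral initialization.** From the pooled residuals $\hat R_i:=y_i-x_i^\top\hat\beta([n])$, form

$$\hat T^2:=\frac1n\sum_i\hat R_i^2,\qquad \hat\Sigma:=\frac1n\sum_ix_ix_i^\top,\qquad \hat M:=\frac1n\sum_ih_{\hat T}(\hat R_i)(x_ix_i^\top-\hat\Sigma).$$

Let $\hat w$ maximize $w^\top\hat Mw$ subject to $w^\top\hat\Sigma w=1$. Put $z_i^{(0)}:=\operatorname{sgn}\big((x_i^\top\hat w)\hat R_i\big)$.

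(ii) **Hard least-squares refinement.** For $k=0,\dots,K$, put

$$\gamma_b^{(k)}:=\hat\beta(\{i:z_i^{(k)}=b\}),\qquad z_i^{(k+1)}\in\operatorname*{arg\,min}_{b=\pm1}|y_i-x_i^\top\gamma_b^{(k)}|.$$

The output is $\hat z:=z^{(K+1)}$.

*Remark 3.2.* Our bounds allow any tie-breaking, and any output when a step is undefined. Negating $\hat w$ and every $z^{(k)}$ gives another valid run with the same loss. In the analysis we may therefore assume $\hat w^\top\Sigma\theta\ge0$.

## 4 LOCAL CONTRACTION FOR MEMBERSHIP RECOVERY

We say that an event holds *with high probability* (w.h.p.) if it fails with probability at most $Ce^{-cn}$ whenever $p\le\kappa n$ and $r\le\kappa$. Here $C,c,\kappa>0$ may depend only on $c_0$ and on tolerances fixed beforehand. A subscript $F\subseteq[n]$ restricts a vector or matrix to the rows in $F$, and $\|\cdot\|$ is the Euclidean or operator norm.

Let $E_k:=\{i:z_i^{(k)}\ne z_i^*\}$, and let $\gamma_b^\circ:=\hat\beta(I_b^*)$ be the oracle fit. Define the effective noise $W$ and the ambiguous set $B$ by

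$$N_{ib}:=\frac{\epsilon_i-x_i^\top(\gamma_b^\circ-\beta_b^*)}{\Lambda},\qquad W_i:=|N_{i+}|+|N_{i-}|,\qquad B:=\{i:|G_i|\le2W_i\}.$$

**Theorem 4.1** (Local contraction). *There is $\rho\in(0,1)$, depending only on $c_0$, for which the following holds w.h.p. From every starting partition with $\|G_{E_0}\|\le\rho\sqrt n$, all refits have full rank and*

$$\|G_{E_k}\|\le4^{-k}\sqrt n+4\|W_B\|\qquad\text{for all }k\ge0.$$

**Lemma 4.2** (Sets dominated by noise). *There are a high-probability event $\mathcal D$ and a constant $C_3\ge1$, depending only on $c_0$, such that for every $s>r$ and every fixed $F\subseteq[n]$,*

$$\mathbb P\Big(\mathcal D,\ \|G_F\|\le6\|W_F\|+s\sqrt{|F|}\Big)\le(C_3s)^{|F|}.$$

*Remark 4.3.* We never need the sharp size of the remainder $\|W_B\|$. For the enlarged set $F=E_k\cup B$, Theorem 4.1 gives $\|G_F\|\le6\|W_F\|+4^{-k}\sqrt n$, with the same set on both sides. Lemma 4.2 and a union bound show that no large set is likely to have this property.

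Both results are proved in Appendix D.

## 5 INITIALIZATION

**Theorem 5.1.** *For each fixed $\rho>0$, the initial partition of Algorithm 3.1, oriented as in Remark 3.2, satisfies $\|G_{E_0}\|\le\rho\sqrt n$ w.h.p.*

*Remark 5.2.* The weights $h_{\hat T}(\hat R_i)$ depend on the whole sample. However, they are close to a single vector of independent weights outside a small set of rows, and every small set of rows has small operator norm. Uniform concentration over the pooled coefficient and the scale is therefore unnecessary.

Appendix E proves Theorem 5.1 and then deduces Theorem 1.4, Theorem 1.2 and Corollary 1.3.

## 6 DISCUSSION

The table lists what replaces each part of the earlier proof.

| Step | Source paper | This paper |
|---|---|---|
| Minimax upper bound | Principal angles, Hanson–Wright, a radial integral, Hamming shells | Pigeonhole and $\mathbb P(\lvert G_i\rvert\le t)\le t$ |
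| Local contraction | Gaussian wedges, relative VC bounds, separate coefficient and loss recursions | Row-subset bounds and one recursion |
| Counting errors | Three remainder terms, leverages, cone moments, Gaussian concentration, Bennett's inequality | One exponential moment and a union bound |
| Initialization | Stein's identity, a product net with interpolation, VC bounds, Davis–Kahan | One comparison of weights and a Rayleigh quotient |

As in the source paper, the constants are not optimized. We do not reprove its auxiliary results on the profile estimator, on lower bounds for the Hamming tail, or on squared-residual weights. None of them is part of the statements in Section 1.1 or is used here.

## REPRODUCIBILITY STATEMENT

Appendices A–E contain all proofs. They assume no result of the source paper.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper.

## REFERENCES

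Anonymous. Sharp limits and efficient recovery of latent memberships in random-design regression. Under review at ICLR, 2027.

Kush Bhatia, Prateek Jain, and Purushottam Kar. Robust regression via hard thresholding. In *Advances in Neural Information Processing Systems*, 2015. arXiv:1506.02428.

Yudong Chen, Xinyang Yi, and Constantine Caramanis. A convex formulation for mixed regression with two components: Minimax optimal rates. In *Conference on Learning Theory*, 2014.

Yuxin Chen and Emmanuel J. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. *Communications on Pure and Applied Mathematics*, 70(5):822–883, 2017.

Chao Gao, Zongming Ma, Anderson Y. Zhang, and Harrison H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research*, 18, 2017. arXiv:1505.03772.

Chao Gao and Anderson Y. Zhang. Iterative algorithm for discrete structure recovery. *The Annals of Statistics*, 50(2):1066–1094, 2022.

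Jeongyeol Kwon, Nhat Ho, and Constantine Caramanis. On the minimax optimality of the EM algorithm for learning two-component mixed linear regression. In *Artificial Intelligence and Statistics*, 2021.

Richard E. Quandt and James B. Ramsey. Estimating mixtures of normal distributions and switching regressions. *Journal of the American Statistical Association*, 73(364):730–738, 1978.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Irène Waldspurger. Phase retrieval with random Gaussian sensing vectors by alternating projections. *IEEE Transactions on Information Theory*, 64(5), 2018. arXiv:1609.03088.

Xinyang Yi, Constantine Caramanis, and Sujay Sanghavi. Alternating minimization for mixed linear regression. In *International Conference on Machine Learning*, 2014.

Yihan Zhang, Marco Mondelli, and Ramji Venkataramanan. Precise asymptotics for spectral methods in mixed generalized linear models. *SIAM Journal on Mathematics of Data Science*, 8(2):411–439, 2026.

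---

Theorem 1.1 uses Appendices A, B and C. The algorithmic results use Appendices A, D and E.

## A NOTATION AND AUXILIARY RESULTS

### A.1 Notation

**Whitened coordinates.** Let $\beta_0:=(\beta_+^*+\beta_-^*)/2$. Replace $x_i$ by $u_i:=\Sigma^{-1/2}x_i$, replace $y_i$ by $(y_i-x_i^\top\beta_0)/\Lambda$, and replace each coefficient $\beta$ by $\Sigma^{1/2}(\beta-\beta_0)/\Lambda$. All residuals, all differences of predictions and $\hat T$ are divided by $\Lambda$, and $\hat w$ becomes $\Sigma^{1/2}\hat w$. The labels produced by both estimators are unchanged. We may thus assume

$$y_i=\tfrac12z_i^*G_i+r\xi_i,\qquad G=Uv,\qquad \|v\|=1,\qquad \beta_b^*=bv/2,$$

where $U$ has rows $u_i^\top$ and all entries of $U$ and $\xi$ are independent $N(0,1)$. Since $1\le p\le\kappa n$, decreasing $\kappa$ lets us assume that $n$ is large.

For $Z\sim N(0,1)$ we use $\mathbb P(|Z|\le t)\le t$, and $\mathbb Ee^{-aZ^2}=(1+2a)^{-1/2}$ for $a>-1/2$.

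**Fact A.1.** *If the nearest-residual rule for a pair $(\gamma_+,\gamma_-)$ mislabels observation $i$, then*

$$|G_i|\le\sum_{b=\pm1}\big|r\xi_i-u_i^\top(\gamma_b-\beta_b^*)\big|.$$

*Proof.* Write the summands as $|A_b|$. The correct component has residual $A_{z_i^*}$ and the other has residual $z_i^*G_i+A_{-z_i^*}$. The latter is no larger in absolute value, so the triangle inequality gives the claim. □

### A.2 Uniform Gaussian-design bounds

We quote three standard tools (Vershynin, 2018, Sections 2.2, 2.8, 4.2 and 4.4).

- **Hoeffding.** A binomial variable with $n$ trials exceeds its mean by at least $nt$ with probability at most $e^{-2nt^2}$.
- **Bernstein.** If $Y_1,\dots,Y_n$ are independent and $\mathbb Ee^{|Y_i|/4}\le2$, then $\mathbb P(|\sum_i(Y_i-\mathbb EY_i)|>nt)\le2e^{-cn\min(t,t^2)}$ for a numerical $c>0$.
- **Nets.** The unit sphere of $\mathbb R^p$ has an $\varepsilon$-net of size at most $(1+2/\varepsilon)^p$. For symmetric $A$, the maximum of $|w^\top Aw|$ over a $1/4$-net is at least $\|A\|/2$.

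For weights $a\in\mathbb R^n$, write $S(a):=n^{-1}\sum_ia_iu_iu_i^\top$.

**Lemma A.2.** *Suppose that each $a_i\in[-1,1]$ is a function of $u_i$ alone. For a numerical $c_*>0$ and all $t>0$,*

$$\mathbb P\big(\|S(a)-\mathbb ES(a)\|>t\big)\le2\cdot9^pe^{-c_*n\min(t,t^2)}.$$

*Proof.* Apply Bernstein's inequality to $Y_i=a_i(u_i^\top w)^2$ for each $w$ in a $1/4$-net. □

Take as weights the indicators of $[n]$, $I_+^*$ and $I_-^*$. This shows that the design event

$$\mathcal D:=\Big\{\|U\|\le2\sqrt n,\quad U_{I_b^*}^\top U_{I_b^*}\succeq\tfrac12c_0n\,I_p\ \text{ for }b=\pm1\Big\}$$

holds w.h.p. By Bernstein's inequality, so does $\mathcal D':=\mathcal D\cap\{\|\xi\|\le2\sqrt n\}$.

**Lemma A.3** (Row subsets). *There is a numerical constant $C_*$ such that, for each fixed $\delta\in(0,1]$, w.h.p.:*

*(i) $\|U_F\|^2\le C_*\delta^{1/3}n$ for all $F$ with $|F|\le\delta n$;*

*(ii) $\|U_Fw\|\ge\frac1{12}\delta^{3/2}\sqrt n\,\|w\|$ for all $F$ with $|F|\ge\delta n$ and all $w\in\mathbb R^p$.*

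*Proof.* (i) There are at most $(e/\delta)^{\delta n}\le\exp(3\delta^{2/3}n)$ such sets. Apply Lemma A.2 to the indicator of each, with $t=A\delta^{1/3}$ and $A=\max(1,5/c_*)$. Outside an event of probability $2\cdot9^p\exp(-2\delta^{2/3}n)$, all of them satisfy $\|U_F\|^2/n\le\delta+A\delta^{1/3}$.

(ii) Fix a unit vector $w$. By Hoeffding's inequality, except with probability $e^{-\delta^2n/8}$, at most $\delta n/2$ indices have $|u_i^\top w|\le\delta/4$. In that case every $F$ with $|F|\ge\delta n$ satisfies

$$\|U_Fw\|\ge(\delta/4)\sqrt{\delta n/2}\ge\delta^{3/2}\sqrt n/6.$$

For small $\kappa$, a union bound gives this w.h.p. at every point of a $(\delta^{3/2}/24)$-net. On $\mathcal D$, passing from the net to the sphere loses at most $\delta^{3/2}\sqrt n/12$. □

## B LEAVE-ONE-OUT UPPER BOUND

*Proof of Proposition 2.1.* Let $\delta:=c_0/3$ and $L_0:=48\delta^{-3/2}$. Both bounds are trivial when $r$ exceeds a constant. We may therefore assume $r\le\kappa$, with $16L_0\kappa\le\sqrt{c_0}$. Let $\mathcal H$ be the intersection of $\mathcal D'$ with the event of Lemma A.3(ii).

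**Coefficient accuracy.** Work on $\mathcal H$ and fix $i$ and $b$. Comparison with the true pair shows that $\gamma^{-i}$ has objective value at most $r^2\|\xi\|^2\le4r^2n$. One of its components, say $\alpha$, attains the inner minimum on a set $J\subseteq I_b^*\setminus\{i\}$ with $|J|\ge(c_0n-1)/2\ge\delta n$. Hence

$$\|U_J(\alpha-\beta_b^*)\|\le\|(y-U\alpha)_J\|+r\|\xi_J\|\le4r\sqrt n,$$

and Lemma A.3(ii) gives $\|\alpha-\beta_b^*\|\le L_0r\le1/16$. The true coefficients are at distance one, so they are matched to different components. Thus $\mathcal H$ is contained in the event

$$\mathcal A_i:=\big\{\text{for some }\eta_i\in\{\pm1\},\ \ \|\gamma^{-i}_{\eta_ib}-\beta_b^*\|\le L_0r\ \text{ for both }b\big\},$$

where $\gamma^{-i}$ is taken before any exchange. Put $f_{ib}:=\gamma^{-i}_{\eta_ib}-\beta_b^*$ on $\mathcal A_i$, where $\eta_i$ is unique, and $f_{ib}:=0$ elsewhere. These vectors do not depend on observation $i$.

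**Alignment.** On $\mathcal H$ we have $\|G\|\ge\sqrt{c_0n}$, so

$$\|\eta_iU\hat\theta_i-G\|\le4L_0r\sqrt n\le\|G\|/4\qquad\text{for every }i.$$

Any two of the vectors $\eta_iU\hat\theta_i$ therefore have positive inner product, and pair $i$ is exchanged exactly when $\eta_i\ne\eta_1$. Consequently $\eta_1\hat z_i^{\rm loo}$ is a nearest-residual label for the pair $(\beta_b^*+f_{ib})_{b=\pm1}$.

**Error probability.** Suppose that $\mathcal H$ holds and this label is wrong. Split $u_i$ into $G_iv$ and $u_i-G_iv$. Fact A.1 gives

$$|G_i|\le2L_0r|G_i|+V_i,\qquad V_i:=2r|\xi_i|+\sum_b|(u_i-G_iv)^\top f_{ib}|,$$

so $|G_i|\le2V_i$. Since $V_i$ is independent of $G_i$,

$$\mathbb P(\mathcal H,\ \eta_1\hat z_i^{\rm loo}\ne z_i^*)\le\mathbb P(|G_i|\le2V_i)\le2\,\mathbb EV_i\le4(1+L_0)r.$$

Average over $i$ for the first claim and sum over $i$ for the second. In each case add $\mathbb P(\mathcal H^c)\le Ce^{-cn}$. □

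## C INFORMATION-THEORETIC LOWER BOUNDS

### C.1 Proof of Proposition 2.3

Assume $r>0$, as otherwise there is nothing to prove. Fix and reveal $\Sigma$ and $\beta_\pm^*$. Give $z^*_{m+1},\dots,z^*_n$ fixed alternating signs. For large $n$, each sign then occurs at least $(n-m-1)/2\ge c_0n$ times. Draw $z_1^*,\dots,z_m^*$ independently and uniformly.

Given any estimator $\hat z$, put $\tilde z_j:=\hat z_j\hat z_{m+j}z^*_{m+j}$ for $j\le m$. If $\tilde z_j\ne z_j^*$, then each of $\hat z$ and $-\hat z$ errs at $j$ or at $m+j$. These pairs of indices are disjoint, so

$$n\bar h(\hat z,z^*)\ge\#\{j\le m:\tilde z_j\ne z_j^*\}.$$

Given the data, the free labels are independent, with posterior odds $\exp(G_jy_j/r^2)$. The rule $\operatorname{sgn}(G_jy_j)$ thus minimizes both the expected number of errors and the probability of any error. Its errors are independent, each with probability $\mathbb P(|G_1|<2r\xi_1)$. This event is a planar sector of angle $2\arctan(2r)$, so its probability is $q(r)$. Both bounds follow because minimax risk dominates Bayes risk. □

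### C.2 Proof of Theorem 1.1

Concavity of $\arctan$ gives $q(r)\ge\min(1,r)/4$. Propositions 2.1 and 2.3 now give the bounds on $R_H^*$ and show that $nr\to0$ suffices for exact recovery. Conversely, $R_{\rm ex}^*\ge1-e^{-mq(r)}$. Hence $R^*_{\rm ex}\to0$ forces $n\min(1,r)\to0$, that is, $nr\to0$. □

## D PROOFS FOR LOCAL MEMBERSHIP CONTRACTION

**Fact D.1.** *Let $L:=1+8/c_0$. On $\mathcal D$, each vector $N_b:=(N_{ib})_{i\le n}$ is the image of $\xi$ under a linear map that depends only on $U$ and has norm at most $Lr$.*

*Proof.* With $I=I_b^*$, we have $N_b=r\xi-rU(U_I^\top U_I)^{-1}U_I^\top\xi_I$. Apply the bounds defining $\mathcal D$. □

### D.1 Proof of Theorem 4.1

Choose $\delta\in(0,1]$ with $C_*\delta^{1/3}\le(c_0/200)^2$, and set $\rho:=\delta^{3/2}/13$. Work on $\mathcal D'$ and the event of Lemma A.3. For small $\kappa$, Fact D.1 gives

$$\|W_B\|\le\|W\|\le4Lr\sqrt n\le\rho\sqrt n/4.\tag{1}$$

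The rest of the proof is deterministic. Consider a partition $(I_+,I_-)$ whose error set $E$ satisfies $\|G_E\|\le\rho\sqrt n$. Since $G_E=U_Ev$, Lemma A.3(ii) forces $|E|<\delta n$. Part (i) then gives $\|U_E\|\le c_0\sqrt n/200$.

**Refitting.** The symmetric difference of $I_b$ and $I_b^*$ is $E$. Hence

$$U_{I_b}^\top U_{I_b}\succeq U_{I_b^*}^\top U_{I_b^*}-U_E^\top U_E\succeq\tfrac14c_0n\,I_p,$$

and $\gamma_b:=\hat\beta(I_b)$ is well defined. The oracle residuals

$$R^\circ_{ib}:=y_i-u_i^\top\gamma_b^\circ=\tfrac12(z_i^*-b)G_i+N_{ib}$$

satisfy $|R_{ib}^\circ|\le|G_i|+W_i$ and $\sum_{i\in I_b^*}u_iR_{ib}^\circ=0$. The normal equations therefore read

$$U_{I_b}^\top U_{I_b}(\gamma_b-\gamma_b^\circ)=\sum_{i\in I_b}u_iR_{ib}^\circ=\sum_{i\in E}\pm\,u_iR_{ib}^\circ .$$

It follows that

$$\|U(\gamma_b-\gamma_b^\circ)\|\le\frac{4\|U\|\,\|U_E\|}{c_0n}\big(\|G_E\|+\|W_E\|\big)\le\frac1{25}\big(\|G_E\|+\|W_E\|\big).$$

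**Reassignment.** Let $E'$ be the next error set. By Fact A.1, each $i\in E'$ has $|G_i|\le W_i+\sum_b|u_i^\top(\gamma_b-\gamma_b^\circ)|$. Taking norms over $E'$ gives

$$\|G_{E'}\|\le\|W_{E'}\|+\tfrac1{12}\big(\|G_E\|+\|W_E\|\big).$$

By the definition of $B$, every set $F$ satisfies $\|W_F\|\le\|W_B\|+\frac12\|G_F\|$. Apply this to $E$ and $E'$ and rearrange:

$$\|G_{E'}\|\le\tfrac14\|G_E\|+3\|W_B\|.\tag{2}$$

By (1), the right side is at most $\rho\sqrt n$. Thus (2) applies at every iteration, and summing the geometric series proves the theorem. □

### D.2 Proof of Lemma 4.2

Let $k:=|F|$ and condition on a design in $\mathcal D$. By Fact D.1, the vector $(N_{ib})_{i\in F,\,b=\pm1}\in\mathbb R^{2k}$ is centered Gaussian with covariance at most $2L^2s^2I_{2k}$. Twice its squared norm bounds $\|W_F\|^2$. Diagonalizing the covariance shows that $\|W_F\|^2$ is stochastically dominated by $4L^2s^2\chi^2_{2k}$. With $\lambda:=1/(1152L^2s^2)$, we obtain

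$$\mathbb E\big[e^{72\lambda\|W_F\|^2}\mid U\big]\le\mathbb Ee^{\chi^2_{2k}/4}=2^k\qquad\text{on }\mathcal D.$$

The event in the lemma implies $72\|W_F\|^2+2s^2k-\|G_F\|^2\ge0$, and $G_F$ is a function of $U$. Apply the exponential Markov inequality given $U$, and then drop the restriction to $\mathcal D$. The probability is at most

$$2^ke^{2\lambda s^2k}\,\mathbb Ee^{-\lambda\|G_F\|^2}\le3^k(1+2\lambda)^{-k/2}\le(72Ls)^k.\qquad\square$$

## E INITIALIZATION AND COMPLETION OF EFFICIENT RECOVERY

### E.1 Proof of Theorem 5.1

Let $\omega:=|I_+^*|/n$. Put $a_i:=1-\omega$ on $I_+^*$ and $a_i:=-\omega$ on $I_-^*$. Then

$$\sum_ia_i=0,\qquad z_i^*a_i\ge c_0,\qquad T:=\Big(\frac1n\sum_ia_i^2\Big)^{1/2}=\sqrt{\omega(1-\omega)}\ge c_0.$$

Define the ideal residuals $R_i:=a_iG_i$, the ideal weights $g_i:=h_T(R_i)$ and the actual weights $\hat g_i:=h_{\hat T}(\hat R_i)$.

Fix a small $\delta>0$ and require $r\le\delta$. Constants in $O(\cdot)$ depend on $c_0$ but not on $\delta$. We work on the high-probability event where $\mathcal D'$ and Lemma A.3(i) hold, and where each of

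$$S(\mathbf 1),\qquad S(a),\qquad S\big((a_i^2)_i\big),\qquad S(g)$$

is within $\delta$ of its mean in operator norm (Lemma A.2).

**Step 1. Pooled residuals.** Let $P$ be the orthogonal projector onto the range of $U$. Since $y=(\omega-\frac12)Uv+R+r\xi$, we have $\hat R=(I_n-P)(R+r\xi)$. Moreover $U^\top R=nS(a)v$ and $\mathbb ES(a)=0$, so $\|PR\|\le\delta n/\sqrt{(1-\delta)n}\le2\delta\sqrt n$. Hence

$$\|\hat R-R\|\le4\delta\sqrt n.\tag{3}$$

Also $\|R\|^2/n=v^\top S\big((a_i^2)_i\big)v=T^2+O(\delta)$, which gives $\hat T=T+O(\delta)>0$. Now $h_T(u)=h_1(u/T)$, the function $h_1$ is 1-Lipschitz, and $\|\hat R\|=\sqrt n\,\hat T$. For a constant $A$ depending only on $c_0$, we get

$$\|\hat g-g\|\le\Big\|\frac{\hat R}{\hat T}-\frac RT\Big\|\le\frac{\|\hat R-R\|+\sqrt n\,|\hat T-T|}{T}\le A\delta\sqrt n.$$

**Step 2. Replacing the weights.** By the last bound, the set $F:=\{i:|\hat g_i-g_i|>A\sqrt\delta\}$ has at most $\delta n$ elements. All weights lie in $[0,1]$, so Lemma A.3(i) gives

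$$\|S(\hat g)-S(g)\|\le A\sqrt\delta\,\frac{\|U\|^2}n+\frac{\|U_F\|^2}n=O(\delta^{1/3}).$$

Each $g_i$ depends only on $G_i=u_i^\top v$. Splitting $u_i$ along $v$ and its orthogonal complement yields $\mathbb ES(g)=\alpha I_p+\lambda vv^\top$, where $\alpha:=n^{-1}\sum_i\mathbb Eg_i\in[0,1]$ and

$$\lambda:=\frac1n\sum_i\mathbb E\big[g_i(G_i^2-1)\big]=\frac1n\sum_i\frac{\tau_i}{(1+\tau_i)^{3/2}},\qquad \tau_i:=\frac{a_i^2}{T^2}\in[c_0,1/c_0].$$

Here we used $\mathbb E[(1-Z^2)e^{-\tau Z^2/2}]=(1+\tau)^{-1/2}-(1+\tau)^{-3/2}$. In particular, $\lambda$ lies between two positive constants depending only on $c_0$.

**Step 3. Spectral direction.** The matrix $\hat M$ differs from $S(\hat g)$ by a multiple of $\hat\Sigma=S(\mathbf 1)$. Thus $w_0:=\hat w/\|\hat w\|$ maximizes, over unit vectors $w$, the quotient

$$\frac{w^\top S(\hat g)w}{w^\top S(\mathbf 1)w}=\alpha+\lambda(w^\top v)^2+O(\delta^{1/3}),$$

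whose error term is uniform in $w$. Comparison with $w=v$ gives $1-(w_0^\top v)^2=O(\delta^{1/3})$. Our orientation has $w_0^\top v\ge0$, so $\|w_0-v\|=O(\delta^{1/6})$.

**Step 4. Initial labels.** Suppose that $|u_i^\top(w_0-v)|<|G_i|$ and $|\hat R_i-R_i|<c_0|G_i|$. Then $u_i^\top w_0$ has the sign of $G_i$ and $\hat R_i$ has the sign of $a_iG_i$, so $z_i^{(0)}=z_i^*$. Every $i\in E_0$ therefore violates one of these two inequalities. With (3), this gives

$$\|G_{E_0}\|\le\|U(w_0-v)\|+\|\hat R-R\|/c_0=O(\delta^{1/6})\sqrt n.$$

Choose $\delta$ small in terms of $\rho$ and $c_0$. □

### E.2 Completion of efficient recovery

*Proof of Theorem 1.4.* Take $\rho$ from Theorem 4.1. Let $\kappa$ be small enough for Theorems 4.1 and 5.1 and for $\mathcal D$, and put $C_0:=\max(2eC_3,1/\kappa)$. The inequality is trivial unless $C_0ns\le m\le n$. In particular, if $r>\kappa$ it holds with $\mathcal G$ the whole sample space.

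For $r\le\kappa$, let $\mathcal G$ be the intersection of $\mathcal D$ with the events of those two theorems. Assume $C_0ns\le m\le n$, so that $s\le1$. On $\mathcal G$, the set $F:=E_{K+1}\cup B$ satisfies

$$\|G_F\|\le\|G_{E_{K+1}}\|+\|G_B\|\le4^{-K}\sqrt n+6\|W_B\|\le s^2\sqrt n+6\|W_F\|.$$

If $n\bar h(\hat z,z^*)\ge m$, then $|F|\ge m\ge ns^2$, and so $s^2\sqrt n\le s\sqrt{|F|}$. Some set of size at least $m$ thus satisfies the inequality in Lemma 4.2. Since $eC_3ns/m\le1/2$, a union bound gives

$$\mathbb P\big(\mathcal G,\ n\bar h(\hat z,z^*)\ge m\big)\le\sum_{k\ge m}\binom nk(C_3s)^k\le\sum_{k\ge m}\Big(\frac{eC_3ns}m\Big)^k\le2\Big(\frac{C_0ns}m\Big)^m.\qquad\square$$

*Proof of Theorem 1.2.* The condition on $K$, together with $K\ge0$, gives $2^{-K}\le r$. Put $M:=n\bar h(\hat z,z^*)$ and $\mu:=2C_0nr$. Theorem 1.4 yields

$$\mathbb P(\mathcal G,\ M\ge m)\le2(\mu/m)^m\qquad(m>0).\tag{4}$$

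In each of the following cases we add $\mathbb P(\mathcal G^c)\le Ce^{-cn}$ at the end.

**Exact recovery.** Take $m=1$ in (4).

**Expectation bound.** Sum the tail over positive integers $m$, bounding the terms with $m\le2\mu$ by one:

$$\mathbb E[M\mathbf 1_{\mathcal G}]\le2\mu+\sum_{m>2\mu}2\mu\,2^{-(m-1)}\le6\mu .$$

Divide by $n$, and use $\bar h\le1$ when $r>1$.

**Upper-tail bound.** Let $x:=t/(nr)$, $\ell:=\log(e+x)$ and $m:=\mu(e+x/\ell)$. Since $1\le\ell\le\sqrt{e+x}$,

$$m/\mu\ge(e+x)/\ell\ge e^{\ell/2},\qquad m\ell/2\ge\mu x/2\ge t.$$

The right side of (4) is therefore at most $2e^{-t}$, while $m/n\le2eC_0\Psi_{n,r}(t)$. Finally, taking $\kappa_2\le\min(\kappa,c)$ ensures $e^{-cn}\le e^{-t}$. □

*Proof of Corollary 1.3.* With $r=0$ and $m=1$, Theorem 1.4 bounds the failure probability by $2C_0n2^{-K}+Ce^{-cn}$. This gives both claims. □
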